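# The Price of Missing Covariates in Density Estimation for Nonparametric Regression Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a nonparametric regression with parametric noise, Zhao and Hernandez-Bejarano (2026) estimate the response density and its derivatives at rate $\sqrt n$ from $n$ complete observations. We determine what is possible when all $n$ responses are seen but only $m$ covariates can be measured. The noise is normal or finite-variance Student $t$, with unknown parameters in a compact set. The regression function has bounded variation and takes values in a known interval. The rate $\sqrt n$ is uniformly attainable if and only if $m/n$ stays away from zero. If $\lambda=n/(m+1)\to\infty$, the minimax asymptotic variance for the density at a point has order $n^{-1}\sqrt{\log\lambda/\log\log\lambda}$ under normal noise and $n^{-1}\log\lambda$ under Student noise. We find the exact constants, for the density and for every derivative. The Student constant is given by an elliptic integral. The lower bound holds even if the regression function and the noise law are known and the covariates to be measured are selected adaptively.

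**JEL Codes:** C13; C14.

**Keywords:** Conformal mapping; Density estimation; Exact minimax constant; Location mixture; Missing covariates; Nonparametric regression.

## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be iid copies of a pair satisfying

$$Y=\mu(X)+e,\qquad e\sim g_\theta\ \text{ independent of } X, \tag{1}$$

with $\mu(\cdot)$ and $\theta$ unknown. The response has density

$$f_Y(y)=\mathbb E\,g_\theta(y-\mu(X)). \tag{2}$$

Zhao and Hernandez-Bejarano (2026) replace $\mu$, $\theta$ and the expectation in (2) by estimates. This gives $\sqrt n$-consistent estimators of $f_Y$ and its derivatives $f_Y^{(k)}$, which improve on the classical kernel estimator based on the responses alone.

The covariates are only auxiliary here, since $f_Y$ is identified without them. It is therefore natural to ask whether the result can be strengthened by dispensing with most of them. We suppose that all responses are available, but that $X_i$ can be measured for only $m=m_n$ units, $0\le m\le n$. We study the two noise families used in that paper.

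**Assumption 1.** One of the following holds.

(N) $g_\theta$ is the $N(0,\sigma^2)$ density, and $\theta=\sigma^2$ lies in a known compact interval $\Theta\subset(0,\infty)$.

(T) $e\sim\sigma t_\nu$. With $c=\sigma\sqrt\nu$, this means

$$g_\theta(x)=C_\nu\, c^\nu(c^2+x^2)^{-(\nu+1)/2}, \tag{3}$$

and $\theta=(\nu,c)$ lies in a known compact rectangle $\Theta\subset(2,\infty)\times(0,\infty)$.

Earlier work treats the two ends of the range of $m$. At one end, $\sqrt n$-consistent estimators of a response density use the covariate of every unit [Escanciano and Jacho-Chávez (2012); Müller (2012); Schick and Wefelmeyer (2013)]. The usual efficiency theory for missing covariates keeps the observation probability away from zero [Robins et al. (1994)].

At the other end, $m=0$, the problem is to estimate a location mixture. For normal mixtures with unrestricted mixing law, the minimax integrated squared error has order $\sqrt{\log n}/n$ [Ibragimov (2001); Kim (2014)]. For a bounded mixing law and known variance, the minimax squared Hellinger risk has order $\log n/(n\log\log n)$ [Polyanskiy and Wu (2021); Chen and Wu (2026)]. These results do not give constants. Exact constants are known for classes of analytic densities. In particular, Golubev and Levit (1996) obtain the pointwise variance $f_Y(y)\log n/(2\pi cn)$ for densities analytic in a strip of half-width $c$.

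We have three goals. The first is a lower bound for every $m=o(n)$. With $\lambda=n/(m+1)$, we show that the minimax asymptotic variance for $f_Y(y)$ is at least

$$\frac{f_Y(y)}{\pi\sigma n}\sqrt{\frac{\log\lambda}{\log\log\lambda}}\quad\text{under (N)},\qquad\quad \frac{f_Y(y)\,\kappa(y)\log\lambda}{2\pi n}\quad\text{under (T)}.$$

Here $\kappa(y)$ is an explicit function of $c$ and the range of $\mu$. Thus the $\sqrt n$ rate cannot be extended to any design that measures a vanishing fraction of the covariates.

The second goal is an estimator that attains these bounds, and their analogues for derivatives, with $\mu$ and $\theta$ unknown. It requires that $\mu$ have bounded variation and values in a known interval.

The third goal is to compare the case $m=0$ with the literature above. To our knowledge, it gives the first exact pointwise minimax constants for normal and Student mixtures with a bounded mixing law. Student mixtures are analytic in a strip of half-width $c$ and in general no further, yet their constant is strictly smaller than that of Golubev and Levit.

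Section 2 states the results, and Section 3 evaluates the Student constant in two examples. All proofs are in Appendix A.

## 2 Main results

Fix $y\in\mathbb R$ and an integer $k\ge0$. The target is $f_Y^{(k)}(y)$. Write $Z$ for a standard normal variable, and $\|r\|_{C^2}$ for the largest of the supremum norms of $r,r',r''$. A *loss* is a function $\ell(x)=\ell_0(|x|)$ with $\ell_0$ nonnegative, nondecreasing and left-continuous.

**Assumption 2.** $X$ has an arbitrary distribution on $[0,1]$. The function $\mu$ takes values in a known interval $[a,b]$, $a<b$, and has total variation at most a constant $V\ge b-a$.

Let $\mathcal P$ be the class of models (1) that satisfy Assumption 2 and a given case of Assumption 1. A *design* reveals $Y_1,\dots,Y_n$ and then the covariates of $m$ distinct units, one at a time. Each unit may be chosen using all the responses, the covariates already revealed, and independent randomization.

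### 2.1 Lower bound for arbitrary designs

Under (T), put $q=e^{-\pi(b-a)/(2c)}$ and $\mathbb K(q)=\int_0^1\{(1-w^2)(1-q^2w^2)\}^{-1/2}dw$, and define

$$\kappa(y)=\frac{\pi}{2c\,\mathbb K(q)}\left\{1+q^2+2q\cosh\frac{\pi(2y-a-b)}{2c}\right\}^{-1/2}. \tag{4}$$

With $\lambda=n/(m+1)$, define

$$T_n=\frac1\sigma\sqrt{\frac{\log\lambda}{\log\log\lambda}}\quad\text{under (N)},\qquad\quad T_n=\frac{\kappa(y)}2\log\lambda\quad\text{under (T)}, \tag{5}$$

$$s_n^2=\frac{f_Y(y)\,T_n^{2k+1}}{(2k+1)\pi n}. \tag{6}$$

**Theorem 1.** *Suppose Assumptions 1–2 hold and $\lambda\to\infty$. Fix a model in $\mathcal P$ with parameter $\theta_0$, regression function $\mu_0\in C^3[0,1]$ of range $[a,b]$, and positive covariate density $f_{X,0}\in C^2[0,1]$. For $\delta>0$, let $\mathcal U$ consist of the models with the same $\mu_0$ and $\theta_0$ whose covariate density satisfies $\|f_X-f_{X,0}\|_{C^2}\le\delta$. Then, for all sequences of designs and estimators $\hat f_n$, and every loss $\ell$,*

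$$\liminf_{n\to\infty}\ \sup_{\mathcal U}\ \mathbb E\,\ell\Big(\frac{\hat f_n-f_Y^{(k)}(y)}{s_n}\Big)\ \ge\ \mathbb E\,\ell(Z). \tag{7}$$

For small $\delta$, the models in $\mathcal U$ meet the smoothness and positivity conditions that Zhao and Hernandez-Bejarano (2026) impose on $\mu$ and $f_X$.

The number $T_n$ is a frequency. Roughly speaking, to add to $f_Y$ a wave of frequency $T$ located at $y$, one must change the law of $\mu(X)$ by a much larger amount. The amplification is about $e^{T/\kappa(y)}$ under (T) and $(\sigma T)^{\sigma^2T^2}$ under (N). For a wave of size $n^{-1/2}$, the change cannot be detected from $m$ covariates while the amplification is below $\sqrt\lambda$. This leads to (5).

### 2.2 An estimator attaining the bound

Let $n_0=\lceil n/\log\log\lambda\rceil$. When $\lambda\to\infty$, we have $n_0=o(n)$ and eventually $n_0\ge m$. The estimator is built in four steps.

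(1) Measure $X_1,\dots,X_m$. Sort these units by covariate, breaking ties by index. Divide them into consecutive blocks $B$ of sizes between $\lfloor\sqrt m\rfloor$ and $2\sqrt m$, with mean responses $\bar Y_B$. For $r\in C^2[a,b]$, extended to $\mathbb R$ by its tangent lines at $a$ and $b$, estimate $\mathbb E\,r(\mu(X))$ by

$$\hat Gr=\sum_B\frac{|B|}{m}\,r(\bar Y_B),\qquad\text{with }\hat Gr=0\text{ if }m=0. \tag{8}$$

(2) From the first $n_0$ units, compute the estimate $\hat\theta$ of Section A.4.

(3) Take the weight function $h_{\hat\theta}$ of Section A.2 or A.3, which has a tuning parameter $\epsilon>0$. Its bias is described by

$$r_{\theta',\theta}(u)=g_\theta^{(k)}(y-u)-\int h_{\theta'}(x)g_\theta(x-u)\,dx,\qquad u\in[a,b]. \tag{9}$$

(4) Average over the remaining responses, and use the complete observations to correct the bias:

$$\hat f_n=\frac1{n-n_0}\sum_{i>n_0}h_{\hat\theta}(Y_i)+\hat G\,r_{\hat\theta,\hat\theta}. \tag{10}$$

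This has the form of the difference estimator of two-phase sampling. The main work lies in the choice of $h_\theta$.

**Theorem 2.** *Suppose Assumptions 1–2 hold and $\lambda\to\infty$. If $\epsilon=\epsilon_n\to0$ slowly enough, the estimator (10) satisfies*

$$\sup_{\mathcal P}\ \sup_{x\in\mathbb R}\ \Big|\mathbb P\Big\{\frac{\hat f_n-f_Y^{(k)}(y)}{s_n}\le x\Big\}-\mathbb P\{Z\le x\}\Big|\to0 .$$

*Consequently, for every bounded loss, with the infimum taken over all designs and estimators,*

$$\lim_{n\to\infty}\ \inf\ \sup_{\mathcal P}\ \mathbb E\,\ell\Big(\frac{\hat f_n-f_Y^{(k)}(y)}{s_n}\Big)=\mathbb E\,\ell(Z).$$

This is the sense in which $s_n^2$ is the minimax asymptotic variance.

**Corollary 1.** *Under Assumptions 1–2, there are designs and estimators with $\hat f_n-f_Y^{(k)}(y)=O_p(n^{-1/2})$ uniformly over $\mathcal P$ if and only if $\liminf m/n>0$.*

The two theorems have three further consequences.

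**(A) The value of a subsample.** Measuring $m\asymp n^p$ covariates, $0<p<1$, multiplies the optimal variance for $m=0$ by $(1-p)^{k+1/2}$ under (N), and by $(1-p)^{2k+1}$ under (T). An estimator that discards the incomplete observations has variance of order $1/m$ at best, which is much larger.

**(B) No gain from adaptive selection.** The first $m$ units are, to first order, as useful as any units selected after seeing the responses.

**(C) No cost of unknown $\mu$ and $\theta$.** Both are known in Theorem 1 and unknown in Theorem 2.

**Remark 1.** The estimator uses $[a,b]$ and $\Theta$, and we do not claim adaptation to an unknown interval. The sequence $\epsilon_n$ comes from a diagonal argument. For fixed $\epsilon$, the asymptotic variance is $\varsigma_\epsilon s_n^2$, with an explicit factor $\varsigma_\epsilon$ that tends to one as $\epsilon\to0$.

### 2.3 The special case of no covariates

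Taking $\mu$ linear shows that $\mu(X)$ can have any law on $[a,b]$. The case $m=0$ therefore reads as follows.

**Corollary 2.** *Let $Y_1,\dots,Y_n$ be iid with density $f_Y=g_\theta*G$, where $g_\theta$ satisfies Assumption 1 and $G$ is an unknown probability measure on $[a,b]$. The minimax asymptotic variance for $f_Y^{(k)}(y)$ is (6) with $\lambda=n$, whether or not $\theta$ is known.*

Hence the covariates improve the best possible variance for $f_Y(y)$ only by a factor of order $\sqrt{\log n/\log\log n}$ under (N), and $\log n$ under (T). The polynomial part of the gain over the classical kernel estimator is already available from the noise assumption.

Under (T) with $k=0$, the variance in Corollary 2 is $c\kappa(y)$ times that of Golubev and Levit (1996). Since $\mathbb K(q)>\pi/2$, this ratio is below one. It tends to one as $a\to-\infty$ and $b\to\infty$, and it decays exponentially as $|y|\to\infty$.

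## 3 Numerical values

Table 1 evaluates $c\kappa(y)$ for the first two simulation models of Zhao and Hernandez-Bejarano (2026), with their noise $0.6t_4$, so that $c=1.2$. The entries come from (4), not from simulation. The asymptotics are in powers of $\log\lambda$, so they should not be read as finite-sample predictions.

**Table 1:** The ratio $c\kappa(y)$ at distance $d$ from the midpoint of $[a,b]$.

| $\mu(x)$ | $[a,b]$ | $d=0$ | $d=0.5$ | $d=1$ | $d=1.5$ |
|---|---|---|---|---|---|
| $0.3+0.4x$ | $[0.3,0.7]$ | 0.57 | 0.47 | 0.29 | 0.16 |
| $0.3+0.4\sin(2\pi x)$ | $[-0.1,0.7]$ | 0.72 | 0.61 | 0.40 | 0.22 |

## Appendix A: Proofs

Write $U=\mu(X)$, $G$ for its law, and $Gr=\int r\,dG$. The Fourier transform is $\varphi^{\rm ft}(t)=\int e^{-itx}\varphi(x)dx$. Constants $C$ do not depend on $n$, and inequalities are asserted for large $n$. Put

$$K=\log\lambda/\log\log\lambda,\qquad\text{so that}\qquad K^K=\lambda^{1+o(1)},\quad C^K=\lambda^{o(1)}.$$

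Note that $f_Y(y)$ is bounded away from zero on $\mathcal P$, so $\sqrt n\,s_n\to\infty$ when $\lambda\to\infty$.

### A.1 Proofs of the main results

We state four lemmas, which are proved in Sections A.2–A.4. All except Lemma 2 assume $\lambda\to\infty$.

**Lemma 1.** *Fix a model in $\mathcal P$ with noise density $g$ and response density $f_0$. For each $\epsilon>0$ there are $\eta>0$ and $v_n\in C_c^\infty(a,b)$ such that:*

*(i) $\|v_n\|_{C^2}\le\lambda^{1/2-\eta}$;*

*(ii) $(g*v_n)^2/f_0$ is a probability density, and it converges weakly to the point mass at $y$;*

*(iii) $(g*v_n)^{(k)}(y)\ge(1-\epsilon)\sqrt n\,s_n$.*

**Lemma 2.** *Uniformly over $\mathcal P$, $\ \mathbb E\sup_{\|r\|_{C^2}\le1}|\hat Gr-Gr|\le C(m+1)^{-1/2}$.*

**Lemma 3.** *There are a constant $C_0$ and an estimate $\hat\theta\in\Theta$, based on the first $n_0$ units, such that with probability tending to one, uniformly over $\mathcal P$, the value $\theta'=\hat\theta$ satisfies*

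$$\begin{aligned}&0\le\theta-\theta'\le\min\{C_0/K,\ (\log\lambda)^5(m+1)^{-1/2}\}&&\text{under (N)},\\&|\theta-\theta'|\le n^{-1/2}(\log\log\lambda)^{\nu+1}&&\text{under (T)}.\end{aligned} \tag{11}$$

**Lemma 4.** *For each $\epsilon\in(0,1/4)$ there are $\eta>0$, a constant $\varsigma_\epsilon>0$, and functions $h_{\theta'}$ depending on $n$, with the following properties. They hold uniformly over $\mathcal P$ and over $\theta'\in\Theta$ satisfying (11).*

*(i) $\|r_{\theta',\theta'}\|_{C^2}\le\lambda^{-1/2-\eta}$.*

*(ii) $\sup_{[a,b]}|r_{\theta',\theta}-r_{\theta',\theta'}|=o(s_n)$.*

*(iii) $\mathrm{Var}\{h_{\theta'}(Y)\}/(ns_n^2)\to\varsigma_\epsilon$ and $\mathbb E|h_{\theta'}(Y)|^{2+\eta}\le(\log\lambda)^C$.*

*Moreover, $\varsigma_\epsilon\to1$ as $\epsilon\to0$.*

**Proof of Theorem 1.** Take $v_n$ from Lemma 1. We have $\int v_n=\int g*v_n\to0$. This follows from (ii) by applying the Cauchy–Schwarz inequality separately on a small neighborhood of $y$ and on its complement.

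Choose $x_a,x_b$ with $\mu_0(x_a)=a$ and $\mu_0(x_b)=b$. After reflecting $[0,1]$ if necessary, $x_a<x_b$. For fixed $t\in\mathbb R$, define

$$f_{X,t}(x)=f_{X,0}(x)+\frac t{\sqrt n}\Big\{v_n(\mu_0(x))\mu_0'(x)\mathbf 1_{[x_a,x_b]}(x)-f_{X,0}(x)\int v_n\Big\}.$$

This function integrates to one. It is $C^2$ because $v_n$ vanishes near $a$ and $b$. By (i),

$$\|f_{X,t}-f_{X,0}\|_{C^2}=O(\delta_n),\qquad\delta_n=\lambda^{-\eta}(m+1)^{-1/2}.$$

Hence $f_{X,t}$ eventually defines a model in $\mathcal U$. By the substitution $u=\mu_0(x)$, its response density is

$$f_t=f_0\,(1+tn^{-1/2}S_n),\qquad S_n=\frac{g*v_n}{f_0}-\int v_n .$$

Both $f_{X,t}/f_{X,0}$ and its conditional expectation $f_t/f_0$ are uniformly $1+O(\delta_n)$.

Let $I_1,\dots,I_m$ be the selected units. The selection probabilities cancel from the likelihood ratio, which equals

$$\prod_{i=1}^n\frac{f_t(Y_i)}{f_0(Y_i)}\ \times\ \prod_{j=1}^m\frac{f_{X,t}(X_{I_j})/f_{X,0}(X_{I_j})}{f_t(Y_{I_j})/f_0(Y_{I_j})}.$$

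Each factor of the second product is a ratio of conditional densities of $X$ given $Y$. Under $t=0$, given the past and $I_j$, it has mean one and variance $O(\delta_n^2)$. The second product therefore has mean one and second moment at most $(1+C\delta_n^2)^m\to1$. It tends to one in probability.

For the first product, $\mathbb E_0S_n(Y)=0$, $\mathbb E_0S_n^2(Y)\to1$ and $\|S_n\|_\infty=o(\sqrt n)$. A Taylor expansion and Lindeberg's theorem show that the log likelihood ratio is $t\Delta_n-t^2/2+o_p(1)$, where $\Delta_n=n^{-1/2}\sum_iS_n(Y_i)\Rightarrow N(0,1)$.

Under this expansion, the Hájek–Le Cam theorem [van der Vaart and Wellner (1996), Theorem 3.11.5] states that, for all estimators $\hat t_n$ and every loss,

$$\sup_{I\text{ finite}}\ \liminf_n\ \max_{t\in I}\ \mathbb E_t\,\ell(\hat t_n-t)\ge\mathbb E\,\ell(Z).$$

By (iii), $f_t^{(k)}(y)=f_0^{(k)}(y)+td_n$ with $d_n\ge(1-2\epsilon)s_n$. Also $f_t(y)/f_0(y)\to1$. Apply the theorem to $\hat t_n=\{\hat f_n-f_0^{(k)}(y)\}/d_n$ and the loss $x\mapsto\ell((1-3\epsilon)x)$. The left side of (7) is then at least $\mathbb E\,\ell((1-3\epsilon)Z)$. Let $\epsilon\to0$. ♢

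**Proof of Theorem 2.** Fix $\epsilon$. Since $f_Y^{(k)}(y)=\int h_{\theta'}f_Y+Gr_{\theta',\theta}$,

$$\hat f_n-f_Y^{(k)}(y)=\frac1{n-n_0}\sum_{i>n_0}\Big\{h_{\hat\theta}(Y_i)-\int h_{\hat\theta}f_Y\Big\}+(\hat G-G)r_{\hat\theta,\hat\theta}+G(r_{\hat\theta,\hat\theta}-r_{\hat\theta,\theta}).$$

By Lemma 3 we may restrict to the event that $\hat\theta$ satisfies (11). The second term is $O_p(\lambda^{-\eta}n^{-1/2})$ by Lemmas 2 and 4(i). The third is $o(s_n)$ by Lemma 4(ii).

Given the first $n_0$ units, the first term is an average of $n-n_0\sim n$ centered iid variables. Lyapunov's condition follows from Lemma 4(iii) and $\lambda\le n$. The Kolmogorov distance between the law of the normalized error and $N(0,\varsigma_\epsilon)$ thus tends to zero, uniformly over $\mathcal P$. A diagonal argument gives the first assertion.

A bounded loss has bounded variation, so the risk of this estimator converges uniformly to $\mathbb E\,\ell(Z)$. Theorem 1, with linear $\mu_0$ and uniform $f_{X,0}$, gives the matching lower bound. ♢

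**Proof of Corollary 1.** If $\liminf m/n=0$, apply Theorem 1 along a subsequence with $\ell(x)=\mathbf 1_{|x|>1}$, and use $\sqrt n\,s_n\to\infty$. If $\liminf m/n>0$, Remark 2 below gives $\hat\theta=\theta+O_p(n^{-1/2})$. By Lemma 2, $\hat G\,g^{(k)}_{\hat\theta}(y-\cdot)$ is then uniformly $\sqrt n$-consistent. ♢

### A.2 Lemmas 1 and 4 for Student noise

We compare $g=g_\theta$ with the hyperbolic secant density

$$\Pi(x)=\frac1{2c\cosh(\pi x/2c)},\qquad\Pi^{\rm ft}(t)=\frac1{\cosh(ct)}.$$

Convolution with $\Pi$ on an interval is classical, and elliptic integrals govern its eigenvalues [Widom (1964); see also Gaillac and Gautier (2021)]. Here we need its local behavior near $y$.

Put $M(t)=g^{\rm ft}(t)\cosh(ct)$ and $\beta=(\nu-1)/2$. The function $g^{\rm ft}$ is a positive multiple of $|ct|^{\nu/2}\mathsf K_{\nu/2}(|ct|)$, where $\mathsf K_{\nu/2}$ is the modified Bessel function. We have $\mathsf K_{\nu/2}(z)\sim\sqrt{\pi/(2z)}\,e^{-z}$ as $|z|\to\infty$ with $|\arg z|\le\pi/4$, uniformly for bounded $\nu$. Therefore, uniformly over $\Theta$,

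$$M(t)\asymp(1+|t|)^\beta,\qquad M(t)/|t|^\beta\to M_0>0\quad\text{as }|t|\to\infty. \tag{12}$$

For fixed $\theta$ and integers $0\le j<\nu$, the function $M$ is $C^j$, because $e$ has $j$ moments. Cauchy's estimate in the sector gives

$$|M^{(j)}(t)|\le C(1+|t|)^{\beta-j}. \tag{13}$$

For any interval $[a,b]$, define on the strip $|\mathrm{Im}\,z|<c$

$$\Phi(z)=A\int_{-\infty}^z\Big(\cosh\frac{\pi(w-a)}{2c}\Big)^{-1/2}\Big(\cosh\frac{\pi(w-b)}{2c}\Big)^{-1/2}dw .$$

Both hyperbolic cosines have positive real part, and we use principal roots. The constant $A>0$ is chosen so that $\Phi$ increases from $0$ to $\pi$ on $\mathbb R$.

**Lemma 5.** *There are $\rho>0$ and a function $\vartheta:[a,b]\to[0,\pi]$, smooth on $(a,b)$, such that $\Phi'(y)/\rho=\kappa(y)$ and, for integers $j\ge0$,*

$$\sin(j\Phi)=\cosh(j\rho)\ \Pi*\{\sin(j\vartheta)\mathbf 1_{[a,b]}\}\quad\text{on }\mathbb R, \tag{14}$$

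$$\Pi*\cos(j\Phi)=\cos(j\vartheta)/\cosh(j\rho)\quad\text{on }[a,b]. \tag{15}$$

*Proof.* The derivative $\Phi'$ decays exponentially at both ends of the strip, and its boundary singularities are inverse square roots. Hence $\Phi$ is bounded and continuous on the closed strip, with limits $0$ and $\pi$ at the two ends.

Since $\cosh(x+i\pi/2)=i\sinh x$, the number $\Phi'(u+ic)$ is a positive multiple of $i$, $1$ and $-i$ for $u<a$, $a<u<b$ and $u>b$, respectively. It follows that $\mathrm{Re}\,\Phi(u+ic)$ is $0$ for $u\le a$ and $\pi$ for $u\ge b$. On $[a,b]$ we have $\Phi(u+ic)=\vartheta(u)+i\rho$, with $\vartheta$ real and

$$\rho=A\int_b^\infty\Big\{\sinh\frac{\pi(u-a)}{2c}\,\sinh\frac{\pi(u-b)}{2c}\Big\}^{-1/2}du=\frac{4Ac\sqrt q}{\pi}\,\mathbb K(q).$$

The last equality uses the substitution $w=e^{-\pi(u-b)/(2c)}$. The product formula for $\cosh$ now gives $\Phi'(y)/\rho=\kappa(y)$.

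Suppose $F$ is bounded and continuous on the closed strip, analytic inside, and real on $\mathbb R$. The Poisson formula for the strip reads

$$F(x)=\int\Pi(x-u)\,\mathrm{Re}\,F(u+ic)\,du,\qquad x\in\mathbb R.$$

Taking $F=\sin(j\Phi)$ gives (14).

Next take $F(z)=\cos\{j(\Phi(z-ic)+i\rho)\}$ for $0\le\mathrm{Im}\,z\le c$. Since $\Phi(u-ic)=\overline{\Phi(u+ic)}$, this function is real on $\mathbb R$ and equals $\cos(j\vartheta)$ on $[a,b]$. It extends to the whole strip by Schwarz reflection, and $\mathrm{Re}\,F(u+ic)=\cosh(j\rho)\cos(j\Phi(u))$. This gives (15). ♢

**Lemma 6.** *Let $w$ be real with $w^{\rm ft}\in C_c^\infty(\mathbb R\setminus\{0\})$, and put $N=T/\Phi'(y)$. There are finite real sums*

$$W=\sum_jb_j\sin(j\Phi),\qquad\widetilde W=\sum_j\tilde b_j\cos(j\Phi),\qquad\sum_j(|b_j|+|\tilde b_j|)\le C,$$

*over integers $j\ge0$ within distance one of $N\cdot\mathrm{supp}\,w^{\rm ft}$, with the following property. As $T\to\infty$, both $W_T(\xi)=W(y+\xi/T)$ and $\widetilde W_T(\xi)=\widetilde W(y+\xi/T)$ converge to $w$ in the Schwartz space.*

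*Proof.* Let $\varphi_0=\Phi(y)\in(0,\pi)$ and

$$P(\varphi)=\sum_{l\in\mathbb Z}\big\{w(N(\varphi-\varphi_0+2\pi l))-w(N(-\varphi-\varphi_0+2\pi l))\big\}.$$

By Poisson summation, $P(\varphi)=\sum_{j\ge1}b_j\sin(j\varphi)$ with $|b_j|\le C|w^{\rm ft}(j/N)|/N$. Put $W=P(\Phi)$ and $\widetilde W=W\sin\Phi/\sin\varphi_0$. The second is a cosine sum because $2\sin\varphi\sin j\varphi=\cos(j-1)\varphi-\cos(j+1)\varphi$.

On $[0,\pi]$, the difference $P(\varphi)-w(N(\varphi-\varphi_0))$ and each of its derivatives are $O(N^{-L})$ for every $L$. Hence $W_T\to w$ pointwise.

For $|\xi|\le T$ we have $N|\Phi(y+\xi/T)-\varphi_0|\ge|\xi|/C$, so every derivative of $W_T$ is $O((1+|\xi|)^{-L})$ there. For $|x-y|>1$, use $P(0)=P(\pi)=0$ and the exponential decay of all derivatives of $\Phi$. These give $|W^{(l)}(x)|\le C_{l,L}T^{-L}e^{-\pi|x|/(2c)}$ for all $l\ge0$.

Thus $\{W_T\}$ is bounded in the Schwartz space, and the Arzelà–Ascoli theorem upgrades pointwise convergence to convergence in that space. The factor $\sin\Phi(y+\xi/T)/\sin\varphi_0$ has uniformly bounded derivatives and tends to one, so the same holds for $\widetilde W_T$. ♢

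We apply these lemmas with $T=T_n$ and an interval $[a',b']$ close to $[a,b]$. If $\kappa'$ denotes the value of (4) for that interval, then

$$e^{N\rho}=e^{T/\kappa'}=\lambda^{\kappa(y)/(2\kappa')}. \tag{16}$$

By continuity, $\kappa'/\kappa(y)$ can be made arbitrarily close to one, uniformly over $\Theta$.

**Proof of Lemma 1 under (T).** Choose a smooth even $\chi\ge0$, compactly supported in $\{0<|\tau|<1\}$, and define the real function $F$ by $F^{\rm ft}(\tau)=(-i\tau)^k\chi(\tau)$. Taking $\chi$ close to $\mathbf 1_{[-1,1]}$ in $L^2$, we can ensure that

$$\frac{F^{(k)}(0)^2}{\|F\|_2^2}=\frac{(\int\tau^{2k}\chi)^2}{2\pi\int\tau^{2k}\chi^2}>\frac{1-\epsilon}{(2k+1)\pi}. \tag{17}$$

Apply Lemma 6 with $w^{\rm ft}=|\tau|^{-\beta}F^{\rm ft}$ and $[a',b']\subset(a,b)$. Take this interval close enough to $[a,b]$. Then (14) and (16) give $W=\Pi*v$, where $v$ is supported in $[a',b']$ and $\|v\|_\infty\le\lambda^{1/2-2\eta}$ for some $\eta>0$.

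Convolve $v$ and $W$ with $T^2\omega(T^2\cdot)$, where $\omega$ is a smooth compactly supported density, and keep the same names. Now $v\in C_c^\infty(a,b)$ and $\|v\|_{C^2}\le CT^4\lambda^{1/2-2\eta}$. The transform $W_T^{\rm ft}$ has been multiplied by $\omega^{\rm ft}(\tau/T)$, so $W_T\to w$ still holds in the Schwartz space.

Let $F_T(\xi)=(g*v)(y+\xi/T)/(M_0T^\beta)$. Then

$$F_T^{\rm ft}(\tau)=\frac{M(T\tau)}{M_0T^\beta}\,W_T^{\rm ft}(\tau).$$

By (12) and dominated convergence, $F_T\to F$ in $L^2$ and $F_T^{(k)}(0)\to F^{(k)}(0)>0$.

To control the weight $1/f_0$, put $J=\lceil\nu\rceil-1$. Since $\nu>2$, we have $(\nu+1)/2\le J<\nu$, and so $1/f_0(x)\le C(1+|x-y|^{2J})$. By Leibniz's rule, $T^{-J}(F_T^{\rm ft})^{(J)}$ is a linear combination of the terms

$$T^{j-J-\beta}M^{(j)}(T\tau)\,(W_T^{\rm ft})^{(J-j)}(\tau),\qquad0\le j\le J.$$

By (13), their $L^2$ norms are $O(T^{-1})$ for $j<J$ and $O(T^{-\beta})$ for $j=J$. Plancherel's identity gives $\|(\xi/T)^JF_T\|_2\to0$. Consequently, for every bounded continuous $\varphi$,

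$$\int\varphi\,\frac{(g*v)^2}{f_0}=M_0^2T^{2\beta-1}\Big\{\frac{\varphi(y)\|F\|_2^2}{f_0(y)}+o(1)\Big\}.$$

Let $v_n=v/\{\int(g*v)^2/f_0\}^{1/2}$. Then (ii) holds. So does (i), since the normalizing factor has the order of a power of $\log\lambda$. Finally, (iii) follows from $(g*v)^{(k)}(y)=M_0T^{\beta+k}F_T^{(k)}(0)$ and (17). ♢

**Proof of Lemma 4 under (T).** Here $g,M,\beta,\kappa,T$ and $\Phi$ are computed at $\theta'$. Choose a smooth even $\chi$ with values in $[0,1]$, equal to one for $|\tau|\le1+\epsilon$ and zero for $|\tau|\ge1+2\epsilon$. Make the following choices, valid throughout $\Theta$:

- a constant $B\ge2/\{c\kappa(y)\}$, which exceeds one;
- an even integer $l\ge\beta$;
- an interval with $(a',b')\supset[a,b]$ and $\kappa'\le(1+\epsilon/2)\kappa(y)$.

Apply Lemma 6 on $[a',b']$ to

$$w^{\rm ft}(\tau)=(-i\tau)^k\{\chi(\tau/B)-\chi(\tau)\}|\tau|^{\beta-l},$$

which vanishes for $|\tau|\le1+\epsilon$. Define

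$$H_1^{\rm ft}(\tau)=(-i\tau)^k\chi(\tau/B),\qquad H_2^{\rm ft}(\tau)=\frac{M_0T^\beta\tau^l}{M(T\tau)}\,\widetilde W_T^{\rm ft}(\tau).$$

Put $h_j(x)=T^{k+1}H_j(T(x-y))$ for $j=1,2$, and $h_{\theta'}=h_1-h_2$. The function $h_1$ is an ordinary band-limited kernel. Subtracting $h_2$ lowers its variance while barely changing its bias on $[a,b]$.

The bounds in the proof of Lemma 6 are uniform over $\Theta$, and its convergence argument applies along any convergent sequence of parameters. All estimates below are therefore uniform.

(i) Since $cBT\ge\log\lambda$, Fourier inversion and (12) give

$$\|g^{(k)}(y-\cdot)-g*h_1\|_{C^2}\le C\int_{BT}^\infty t^{k+2+\beta}e^{-ct}dt\le T^C\lambda^{-1}.$$

Comparing Fourier transforms shows that $g*h_2=\pm M_0T^{k+\beta+1-l}(\Pi*\widetilde W)^{(l)}$. The indices in $\widetilde W$ satisfy $(1+\epsilon)N-1\le j\le CN$, and $\vartheta$ is smooth on $[a,b]\subset(a',b')$. By (15) and (16), on $[a,b]$,

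$$\|g*h_2\|_{C^2}\le T^Ce^{-(1+\epsilon)N\rho}\le T^C\lambda^{-(1+\epsilon)/(2+\epsilon)}.$$

Since $g$ is even and $T\asymp\log\lambda$, these two bounds prove (i).

(ii) By (12), the multiplier in $H_2^{\rm ft}$ is at most $C|\tau|^{l-\beta}$ and tends to $|\tau|^{l-\beta}$ for $\tau\ne0$. Thus, almost everywhere,

$$(H_1-H_2)^{\rm ft}(\tau)\to(-i\tau)^k\chi(\tau),\qquad|(H_1-H_2)^{\rm ft}(\tau)|\le C(1+|\tau|)^{-2}. \tag{18}$$

In particular, $\|h_{\theta'}^{\rm ft}\|_\infty\le CT^k$. By (3), the functions $\nabla_\theta g_\theta$ and $\nabla_\theta g_\theta''$ are bounded in $L^1$, so $\|g_\theta^{\rm ft}-g_{\theta'}^{\rm ft}\|_1\le C|\theta-\theta'|$. Also $g_\theta^{(k)}(y-u)$ is Lipschitz in $\theta$. Parseval's identity gives

$$|r_{\theta',\theta}-r_{\theta',\theta'}|\le CT^k|\theta-\theta'|.$$

By (11), this is $o(T^{k+1/2}n^{-1/2})=o(s_n)$.

(iii) By (18), $H_1-H_2$ converges in $L^2$, $\|h_{\theta'}\|_\infty\le CT^{k+1}$, and $|\mathbb E\,h_{\theta'}(Y)|\le CT^k$. The densities $f_Y$ are uniformly bounded and equicontinuous, so

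$$\mathbb E\,h_{\theta'}^2(Y)\sim\frac{f_Y(y)T^{2k+1}}{2\pi}\int\tau^{2k}\chi^2(\tau)\,d\tau .$$

The ratio of the values of $T_n$ at $\theta'$ and $\theta$ tends to one. This proves (iii) with $\varsigma_\epsilon=(k+\frac12)\int_{\mathbb R}\tau^{2k}\chi^2(\tau)d\tau$, which tends to one as $\epsilon\to0$. ♢

### A.3 Lemmas 1 and 4 for normal noise

After an affine change of variable, take $y=0$ and unit variance. For Lemma 4, it is the working variance $\theta'$ that is scaled to one. Then $T_n=\sqrt K$, and $[a,b]\subset[-A,A]$ for a constant $A$.

As is usual for normal mixtures [e.g., Kim (2014); Wu and Yang (2020)], we use the Hermite polynomials $\mathrm{He}_j$. Let $\phi_\alpha$ be the $N(0,\alpha)$ density and $\phi=\phi_1$. The polynomials $p_j(x)=\mathrm{He}_j(x/\sqrt\alpha)/\sqrt{j!}$ are orthonormal for $\phi_\alpha$. Write $L_k(F)=(F\phi)^{(k)}(0)$.

**Lemma 7.** *Fix $\alpha>0$ and a nonzero, compactly supported Lipschitz function $\chi:[0,\infty)\to[0,1]$. Put $Q=\sum_j\chi(j/K)L_k(p_j)p_j$. For $i=1,2$,*

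$$\sum_j\chi^i(j/K)L_k(p_j)^2\sim\frac{\phi(0)^2}{\phi_\alpha(0)}\,\frac{(K/\alpha)^{k+1/2}}{2\pi}\int_0^\infty\chi^i(t)\,t^{k-1/2}dt. \tag{19}$$

*The left side equals $L_k(Q)$ for $i=1$ and $\int Q^2\phi_\alpha$ for $i=2$. The probability density proportional to $Q^2\phi_\alpha$ has second moment $O(1/K)$.*

*Proof.* We have $p_j'=\sqrt{j/\alpha}\,p_{j-1}$, $p_{2i+1}(0)=0$ and $p_{2i}(0)^2=\binom{2i}i4^{-i}\sim(\pi i)^{-1/2}$. By Leibniz's rule,

$$L_k(p_j)^2=\phi(0)^2\alpha^{-k}\sqrt{2/\pi}\ j^{k-1/2}\{\mathbf 1_{j-k\text{ even}}+o(1)\}.$$

Summation gives (19).

The recurrence $xp_j=\sqrt{\alpha(j+1)}\,p_{j+1}+\sqrt{\alpha j}\,p_{j-1}$ and the Lipschitz property show that the coefficient of $p_j$ in $xQ$ is

$$\chi(j/K)L_k(xp_j)+O(K^{-1/2})\{|L_k(p_{j-1})|+|L_k(p_{j+1})|\}.$$

It vanishes for $j>CK$. Moreover, $L_k(xp_j)=kL_{k-1}(p_j)$, read as zero when $k=0$. Summing squares gives $\int x^2Q^2\phi_\alpha=O(K^{k-1/2})$, which proves the last assertion. ♢

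**Proof of Lemma 1 under (N).** For a small $\epsilon'>0$, take $\alpha=1+\epsilon'$. Take $\chi$ equal to one on $[0,1-2\epsilon']$ and zero beyond $1-\epsilon'$.

Since $f_0(x)\ge\phi(x)e^{-A|x|-A^2/2}$, the function $\phi^2/(\phi_\alpha f_0)$ is bounded and continuous. By Lemma 7, the density proportional to $(Q\phi)^2/f_0$ converges weakly to the point mass at zero, and

$$\frac{L_k(Q)^2}{\int(Q\phi)^2/f_0}\sim\frac{f_0(0)(K/\alpha)^{k+1/2}}{2\pi}\,\frac{(\int\chi\,t^{k-1/2}dt)^2}{\int\chi^2\,t^{k-1/2}dt}.$$

For small $\epsilon'$ this exceeds $(1-\epsilon)ns_n^2$. It remains to approximate $Q\phi$ by some $\phi*v$.

The degree of $Q$ is at most $(1-\epsilon')K$, and $|p_i^{(j)}(0)|\le i^{j/2}$ for $1\le j\le i$. Hence

$$\max_j|Q^{(j)}(0)|\le K^{C+(1-\epsilon')K/2}=\lambda^{(1-\epsilon')/2+o(1)}.$$

Let $J=\lceil2K\rceil$, and fix a nonzero $\omega\ge0$ in $C_c^\infty(a,b)$. On polynomials of degree at most $J$, the $L^2(\omega)$ norm, the $C^2[a,b]$ norm and the sum of absolute coefficients agree up to factors $C^J$. This follows by expanding in the Legendre polynomials of an interval on which $\omega$ is bounded below.

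The Riesz representation theorem therefore gives a polynomial $p$ such that $v=e^{u^2/2}\omega p$ satisfies

$$\int v(u)e^{-u^2/2}u^j\,du=Q^{(j)}(0)\quad(0\le j\le J),\qquad\|v\|_{C^2}\le\lambda^{(1-\epsilon')/2+o(1)}.$$

Expand $\phi(x-u)=\phi(x)e^{-u^2/2}e^{ux}$ in powers of $ux$. This gives $\phi*v=(Q+\mathcal R)\phi$, where

$$L_k(\mathcal R)=0,\qquad|\mathcal R(x)|\le\lambda^{1/2}\frac{(A|x|)^J}{J!}e^{A|x|}.$$

It follows that $\int(\mathcal R\phi)^2/f_0\le\lambda C^J/J!=\lambda^{-1+o(1)}\to0$, whereas $\int(Q\phi)^2/f_0\asymp K^{k+1/2}$. The function $v_n=v/\{\int(\phi*v)^2/f_0\}^{1/2}$ thus satisfies (i)–(iii). ♢

**Proof of Lemma 4 under (N).** Take $\alpha=1-\epsilon$. Take $\chi$ equal to one on $[0,1+\epsilon]$ and zero beyond $1+2\epsilon$. Put $h=Q\phi_\alpha/\phi$. In the original units,

$$h_{\theta'}(x)=(\theta')^{-(k+1)/2}\,h\big((x-y)/\sqrt{\theta'}\big).$$

In the standardized units the true variance is $1+\delta$, where $0\le\delta=\theta/\theta'-1\le C/K$.

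The Hermite generating function gives

$$\frac{\phi(x-u)}{\phi(x)}=e^{(\alpha-1)u^2/2}\sum_j\frac{(\sqrt\alpha\,u)^j}{\sqrt{j!}}\,p_j(x).$$

The series converges in $L^2(\phi_\alpha)$ and locally uniformly for complex $x$. The bias function (9) for $\delta=0$, extended to all $u$, is therefore

$$r(u)=e^{(\alpha-1)u^2/2}\sum_{j>(1+\epsilon)K}\{1-\chi(j/K)\}L_k(p_j)\frac{(\sqrt\alpha\,u)^j}{\sqrt{j!}}.$$

For general $\delta$ it is $\mathbb E\,r(u+\sqrt\delta Z)$.

The exponential factor is bounded for $|\mathrm{Im}\,u|\le1$. By Cauchy's estimate, for real $u$ and $l\le2$,

$$|r^{(l)}(u)|\le C\sum_{j>(1+\epsilon)K}j^k(1+|u|)^j/\sqrt{j!}.$$

Use Minkowski's inequality, $(\mathbb E|Z|^j)^{1/j}\le\sqrt j$ and $j!\ge(j/e)^j$. For $|u|\le A$ and $0\le\delta'\le\delta$, we obtain

$$\mathbb E|r^{(l)}(u+\sqrt{\delta'}Z)|\le C\sum_{j>(1+\epsilon)K}j^k(C/K)^{j/2}=\lambda^{-(1+\epsilon)/2+o(1)}. \tag{20}$$

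Taking $\delta'=0$ proves (i) for any $\eta<\epsilon/2$.

The derivative of $\mathbb E\,r(u+\sqrt\delta Z)$ in $\delta$ is $\frac12\mathbb E\,r''(u+\sqrt\delta Z)$. By (20) and (11), the difference in (ii) is at most

$$C\delta\lambda^{-1/2-\eta}\le C(\log\lambda)^5\lambda^{-\eta}n^{-1/2}=o(s_n).$$

For (iii), note that (20) gives $\mathbb E\,h(Y)=O(1)$. Also

$$\mathbb E\,h^2(Y)=\int Q^2\phi_\alpha\cdot\frac{\phi_\alpha f_Y}{\phi^2}.$$

Since $\alpha<1$ and $\delta\to0$, the last factor is uniformly bounded and equicontinuous at zero. Lemma 7 gives the variance assertion, with

$$\varsigma_\epsilon=\alpha^{-k-1/2}\,(k+\tfrac12)\int_0^\infty\chi^2(t)\,t^{k-1/2}dt\ \to1\quad\text{as }\epsilon\to0.$$

Cramér's inequality $|p_j(x)|\le Ce^{x^2/(4\alpha)}$ gives $|h(x)|\le K^C\exp\{x^2(\frac12-\frac1{4\alpha})\}$. The coefficient of $x^2$ is below $1/4$, so the moment bound holds for small $\eta$. ♢

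### A.4 The preliminary estimates

**Proof of Lemma 2.** The case $m=0$ is immediate. For $m\ge1$, let $\bar U_B$ and $\bar e_B$ be the block means and $w_B=|B|/m\le2m^{-1/2}$. Let $o_B$ be the oscillation of the $U_i$ in block $B$, so that $\sum_Bo_B\le V$. For $\|r\|_{C^2}\le1$, Taylor's formula gives

$$\Big|\hat Gr-\frac1m\sum_{i\le m}r(U_i)\Big|\le\sum_Bw_Bo_B+\sum_Bw_B\bar e_B^2+\Big|\sum_Bw_B\,r'(\bar U_B)\bar e_B\Big|.$$

The first two terms have expectation $O(m^{-1/2})$. In the third, write $r'(\bar U_B)=r'(a)+\int_a^br''(u)\mathbf 1_{u<\bar U_B}du$. This bounds the term by

$$\Big|\sum_Bw_B\bar e_B\Big|+\int_a^b\Big|\sum_Bw_B\bar e_B\mathbf 1_{u<\bar U_B}\Big|\,du .$$

Given the covariates, each sum is centered with variance at most $\mathrm{Var}(e)/m$.

Finally, $|m^{-1}\sum_{i\le m}r(U_i)-Gr|$ is at most the $L^1[a,b]$ distance between the empirical and true distribution functions of $U$. This also has expectation $O(m^{-1/2})$. None of the bounds depends on $r$. ♢

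**Proof of Lemma 3 under (N).** Suppose first that $m+1>(\log n)^8$. Following Rice (1984), let $\tilde\theta$ be half the mean squared difference of successive responses among the $m$ sorted units. The squared differences of the successive $U_i$ sum to at most $V^2$, so $\tilde\theta=\theta+O_p(m^{-1/2})$.

Let $\hat\theta$ be the point of $\Theta$ nearest to $\tilde\theta-Km^{-1/2}$. With probability tending to one, $0\le\theta-\hat\theta\le2Km^{-1/2}$, which implies (11).

Suppose now that $m+1\le(\log n)^8$. Then $\log\lambda\sim\log n$, and it suffices to obtain $0\le\theta-\hat\theta\le C_0/K$. We use a simple version of the moment method of Lindsay (1989) and Wu and Yang (2020).

Take an even integer $j\sim K/4$, and let $A=\max(1,|a|,|b|)$. Define

$$\hat m_j(t)=\frac1{n_0}\sum_{i\le n_0}t^{j/2}\,\mathrm{He}_j(Y_i/\sqrt t).$$

Let $\hat\theta$ be the smallest $t\in\Theta$ with $\hat m_j(t)\le2A^j$, or $\max\Theta$ if there is none.

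The absolute coefficients of the polynomial, maximized over $t\in\Theta$, sum to at most $(Cj)^{j/2}$. Also $\mathbb EY^{2l}\le(Cj)^j$ for $l\le j$. Hence

$$\mathbb E\sup_{t\in\Theta}|\hat m_j(t)-\mathbb E\hat m_j(t)|\le(Cj)^jn_0^{-1/2}=n^{-1/4+o(1)}.$$

For $t\le\theta$ we have $\mathbb E\hat m_j(t)=\mathbb E(U+\sqrt{\theta-t}\,Z)^j$. This is at most $A^j$ when $t=\theta$, and always at least $(\theta-t)^{j/2}\mathbb EZ^j$. When the supremum above is at most one, it follows that $\hat\theta\le\theta$ and $(\theta-\hat\theta)^{j/2}\mathbb EZ^j\le3A^j$. Since $\mathbb EZ^j\ge(j/e)^{j/2}$, we get $\theta-\hat\theta\le C/j$. ♢

**Proof of Lemma 3 under (T).** The variable $U$ is bounded, so a deconvolved tail probability should nearly vanish at the true parameter. We use two such probabilities.

*Step 1: the estimating functions.* Fix $\gamma>0$ with $1/\gamma>\max_\Theta(\nu+3)c$, and let $\Lambda(x)=\exp(-e^{-\gamma x})$. The Fourier transform of $\Lambda'$ is $\Gamma(1+it/\gamma)$. It and all its derivatives are $O(e^{-|t|/\gamma})$. Define

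$$\zeta_\theta^{\rm ft}(t)=\frac{\Gamma(1+it/\gamma)}{g_\theta^{\rm ft}(t)},\qquad\psi_\theta(x)=\int_{-\infty}^x\zeta_\theta .$$

We claim that, uniformly over $\Theta$,

$$|\zeta_\theta(z)|\le C(1+|z|)^{-\nu-1/2}. \tag{21}$$

Let $J=\lceil\nu-3/2\rceil$ and $\alpha=\min(2,\nu+1-J)\in(3/2,2]$. The $J$-th derivative of $\zeta_\theta^{\rm ft}$ is a linear combination of products

$$\frac{\partial_t^{j_0}\Gamma(1+it/\gamma)}{(g_\theta^{\rm ft})^{p+1}}\ \prod_{l=1}^p(g_\theta^{\rm ft})^{(j_l)},\qquad p\le J,\quad j_0+\dots+j_p=J.$$

By (12), $g_\theta^{\rm ft}(t)\ge e^{-c|t|}/C$, and $g_\theta^{\rm ft}$ has two bounded derivatives. The fraction and its first two derivatives are thus integrable, so its inverse transform is $O((1+|z|)^{-2})$. The other factors are, up to constants, the transforms of $z^{j_l}g_\theta(z)=O((1+|z|)^{-\alpha})$.

Convolution preserves the bound $O((1+|z|)^{-\alpha})$. Hence $z^J\zeta_\theta(z)$ satisfies it. Since $\zeta_\theta$ is bounded and $J+\alpha\ge\nu+1/2$, (21) follows. In particular, $\int\zeta_\theta=1$ and $\psi_\theta*g_\theta=\Lambda$.

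Put $R=(2/\gamma)\log\log\lambda$. For $x\in\{R,2R\}$, define

$$\hat D_x(\theta')=\frac1{n_0}\sum_{i\le n_0}\psi_{\theta'}(Y_i-x)-\hat G\Lambda(\cdot-x),\qquad D_x(\theta')=\mathbb E\,\psi_{\theta'}(Y-x)-G\Lambda(\cdot-x).$$

Then $D_x(\theta)=0$. Let $\hat\theta$ minimize $|\hat D_R|+|\hat D_{2R}|$ over $\Theta$.

By (21), the functions $\psi_{\theta'}$ have uniformly bounded variation. On $[a,b]$ we have $\|\Lambda(\cdot-x)\|_{C^2}\le\lambda^{-1}$. The Dvoretzky–Kiefer–Wolfowitz inequality and Lemma 2 give

$$\sup_{\theta'\in\Theta}|\hat D_x(\theta')-D_x(\theta')|=O_p(n_0^{-1/2}). \tag{22}$$

*Step 2: reduction to tail probabilities.* Let $S_\theta(x)=\int_x^\infty g_\theta$ and $\Delta=S_\theta-S_{\theta'}$. Put $d=|\theta-\theta'|$ and $\nu_*=\min(\nu,\nu')$. By Fubini's theorem,

$$D_x(\theta')=\mathbb E\int\zeta_{\theta'}(z)\,\Delta(x-U+z)\,dz .$$

By (3), $|\Delta'(z)|\le Cd(1+|z|)^{-\nu_*-1}\log(2+|z|)$. Since $\Delta(\pm\infty)=0$, this also gives $\|\Delta\|_1\le Cd$ and $|\Delta(x)|\le CdR^{-\nu_*}\log R$.

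For $|z|\le R/2$, apply the mean value theorem and $\int(1+|z|)|\zeta_{\theta'}(z)|dz\le C$. For $|z|>R/2$, apply (21) and the last two bounds on $\Delta$. The result is

$$|D_x(\theta')-\Delta(x)|\le CdR^{-\nu_*-1/2},\qquad x\in\{R,2R\}. \tag{23}$$

*Step 3: two tail probabilities determine $\theta$.* For $x>0$,

$$S_\theta(x)=C_\nu c^\nu x^{-\nu}\int_1^\infty(w^2+c^2/x^2)^{-(\nu+1)/2}dw .$$

Hence $\log S_\theta(x)=A_\theta-\nu\log x+\mathcal E(x,\theta)$, where $A_\theta=\log(C_\nu c^\nu/\nu)$ and $|\nabla_\theta\mathcal E|\le Cx^{-2}$ for $x\ge1$. The map $\theta\mapsto(\nu,A_\theta)$ is bi-Lipschitz on $\Theta$.

Let $L$ be the larger value of $|\log\{S_\theta(x)/S_{\theta'}(x)\}|$ over $x\in\{R,2R\}$. Solving the two linear equations for $\nu-\nu'$ and $A_\theta-A_{\theta'}$ gives $d\le C(L+dR^{-2})\log R$. Thus $L\ge d/(C\log R)$ for large $R$. At the point $x$ attaining $L$,

$$|\Delta(x)|=\max\{S_\theta(x),S_{\theta'}(x)\}\,(1-e^{-L})\ge\frac{dR^{-\nu_*}}{C\log R}.$$

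Together with (23) and $\nu_*\le\nu$, this yields

$$|D_R(\theta')|+|D_{2R}(\theta')|\ge\frac{|\theta-\theta'|}{CR^\nu\log R}.$$

By (22) and $D_x(\theta)=0$, we conclude that $|\hat\theta-\theta|=O_p(n_0^{-1/2}R^\nu\log R)$. This is $o_p\{n^{-1/2}(\log\log\lambda)^{\nu+1}\}$, which proves (11). ♢

**Remark 2.** If $\liminf m/n>0$, the same arguments give uniformly $\sqrt n$-consistent estimates of $\theta$. Under (N), project $\tilde\theta$ onto $\Theta$. Under (T), take $n_0=n$ and let $R$ be a sufficiently large constant. Then (22) still holds by Lemma 2, and Steps 2–3 are unchanged.
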